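# Almost Every Prior Makes a Few Securities Informative

Claude

*Autonomous unpublished manuscript*

## Abstract

A market designer who does not know the traders' signal structure can need almost half as many securities as there are states to be sure of learning the likelihood of one event. We show that this obstacle requires an exceptional prior. Our main theorem describes what a market scoring rule with arbitrarily fine prices can leave unaggregated, for any securities, any finite signal structure, almost every prior, and every Nash equilibrium, pure or mixed. Either all private signals are revealed, or the payoff vectors that remain possible lie on a line, or there are no more of them than there are traders. In particular, any yes/no securities that tell the states apart reveal all signals, and so does a market on three outcomes that the signals never rule out. An event's own security and one real-valued side bet suffice to price the event correctly. Matching impossibility results hold for markets with public comments and duplicated traders. Finally, for any fixed prior and signal structure, polylogarithmically many random yes/no securities are approximately informative with high probability under the Brier rule, even when prices have polylogarithmically many digits.

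## 1 INTRODUCTION

Prediction markets usually offer a short menu of simple bets. Consider a race with twenty horses and a market with one security for each of the 190 events "horse $A$ finishes ahead of horse $B$." The organizer does not know who will trade or what they know. She would like each price to approach the probability she would compute if every trader told her everything.

Chen, Ruberry, and Vaughan [4] began the study of which menus achieve this. They call such menus *informative*, and point out that natural menus like this one need not qualify. They prove that a menu informative on an event $E$ for every signal structure and prior needs at least $\min(|E|,|\bar E|)-1$ securities. For a single pair of horses this is more than $10^{18}$. They close by calling for a theory of *partial* aggregation, one that says what the small markets used in practice do learn.

It is tempting to dismiss the lower bound because it uses a carefully balanced prior. But strategic traders can create the balance themselves.

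**Example 1.** *Two traders each see a bit, and one security pays \$1 if the bits agree. Under the uniform prior both traders value it at \$0.50 whatever they see, and the market can stall [10]. Now take any full-support prior. If each trader takes a random public action whose likelihood depends on her bit, the public belief is reweighted by one factor for each trader. Suitable factors make the states $00$ and $11$ equally likely, and also the states $01$ and $10$. Neither bit then says anything about the security, and the market can stall again.*

Mixed strategies give access to a continuum of public beliefs, whose dimension can be comparable to the number of states. Perturbing the prior moves this continuum, but it need not move it off the beliefs at which trade stalls. We show that the stalls which survive perturbation have a rigid form, and that this form is easy to design against. The first three results below concern markets whose prices can become arbitrarily fine.

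- In Section 4.2 we prove a **partial aggregation theorem** for arbitrary securities. For almost every prior, in every Nash equilibrium, the limiting public belief reveals all signals, or confines the payoff vector to a line, or confines it to a list of at most $k$ candidates. Here $k\ge2$ bounds the number of distinct information partitions among the traders.

- In Section 4.3 we apply the theorem to natural markets, again for almost every prior. The 190 securities above reveal all signals. So does a winner-take-all market on three or more candidates when the signals rule none of them out. Any market of yes/no securities leaves at most $\log_2k$ bits about its payoffs unaggregated. Section 4.4 shows that lists of length $k$ do occur when public comments and duplicated traders are allowed.

- In Section 5.1 we characterize, among menus containing the security for $E$, those that price $E$ correctly for every signal structure and almost every prior. They are the menus that tell apart the states of $E$ or the states of $\bar E$. **Two** securities suffice, as do $1+\lceil\log_2\min(|E|,|\bar E|)\rceil$ yes/no securities. The necessity half of the characterization uses public comments.

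- In Section 5.2 we remove both the genericity of the prior and the unlimited precision of prices. For any fixed prior and signal structure on $N$ states, $O(\log^2N+\log(1/\varepsilon))$ random yes/no securities give long-run mean squared error $O(\varepsilon)$ in every equilibrium of a Brier market, with probability $1-\varepsilon$. The number of digits in each price is of the same order, plus a term logarithmic in the numbers of traders and securities.

## 2 RELATED WORK

Building on DeMarzo and Skiadas [5], Ostrovsky [14] showed that a security aggregates information in all equilibria and for all priors exactly when it is *separable*, meaning that no belief supports a false consensus about its value. Chen et al. [4] extended this to several securities and made separability part of the definition of informativeness. Besides the lower bound above, they construct a single informative security when the signal structure is known and the pooled signals identify the state. The menus we study are in general not separable, and they are chosen without knowledge of the signal structure. Our Lemma 2 is a version of Ostrovsky's equilibrium argument. The new work is the analysis of which false consensuses can be reached.

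Generic revelation is a classical theme in the theory of rational expectations [1, 16] and of honest exchanges of posteriors [10]. Ostrovsky also shows that under a generic prior, *pure-strategy* equilibria aggregate information even for non-separable securities (see the discussion in [9]). With honest or pure strategies only finitely many public beliefs can arise from a given prior. Example 1 shows why arguments of this kind do not extend to mixed strategies.

Other work obtains aggregation by adding assumptions. Chen et al. [3] and Kong and Schoenebeck [12] take signals to be independent given the outcome, and Frongillo et al. [7] impose a substitutes condition. Galanis and Mikhalishchev [9] share our goal of dispensing with knowledge of the signal structure. They show that a security with distinct payoffs aggregates information if traders can buy further signals cheaply enough. Our traders acquire no new information, and their signals may be complements.

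## 3 THE MODEL

We use the model of [4, 14], extended to allow tick sizes and public comments.

### 3.1 Traders' Information

The state space $\Omega$ has $N\ge2$ elements. The true state $\omega^*$ is drawn from a common prior $P_0$ with full support. Each of $n$ traders has a partition $\Pi_i$ of $\Omega$ and learns the cell $\Pi_i(\omega^*)$. We call the cells of these partitions *signals*. The sets $\Pi(\omega)=\bigcap_i\Pi_i(\omega)$ are the *join cells*, and they need not be singletons. Throughout, $k\ge2$ is an upper bound on the number of distinct partitions among $\Pi_1,\dots,\Pi_n$.

A statement holds for *generic* priors if it holds outside a closed set of priors of Lebesgue measure zero.

### 3.2 Market Scoring Rules

A menu of securities is a map $\mathbf X=(x_1,\dots,x_m):\Omega\to\mathbb R^m$. We call $\mathbf X(\omega)$ the *profile* of $\omega$. An *event security* is an indicator function $\mathbf 1_E$.

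Let $\mathcal K$ be a compact convex set containing the profiles. The scoring rule $s(y,\mathbf X(\omega))$ is continuous in $y\in\mathcal K$ and strictly proper: for every distribution $Q$, the unique maximizer of $S(y,Q)=\mathrm E_Q[s(y,\mathbf X)]$ is $y=\mathrm E_Q[\mathbf X]$. Write $G(Q)$ for the maximum. The Brier rule is $s=-\|y-\mathbf X\|^2$.

A *market* [11] also specifies a discount factor $\beta\in(0,1]$, a finite alphabet of comments, and closed sets of allowed prices
$$\{y_0\}=Y_0\subseteq Y_1\subseteq Y_2\subseteq\cdots\subseteq\mathcal K.$$
Traders move in cyclic order forever. The mover at time $t$ posts a price $y_t\in Y_t$ and a public comment, and earns $\beta^t\big(s(y_t,\mathbf X(\omega^*))-s(y_{t-1},\mathbf X(\omega^*))\big)$.

The market is *fine* if $\bigcup_tY_t$ is dense in $\mathcal K$. The market of [4] is the fine market with $\beta=1$, with $Y_t=\mathcal K$ for $t\ge1$, and with no comments.

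### 3.3 Traders' Behavior

A strategy is a Borel map from a trader's signal and the public history to a distribution over actions. A trader's payoff is the sum of her expected payments. An *equilibrium* is a Nash equilibrium. When $\beta=1$, this means that each trader's series of expected payments converges and no deviation gives partial sums with a larger limit superior. Our positive results use only deviations that eventually stop trading, and they apply to every refinement of Nash equilibrium.

Equilibria exist when $\beta<1$ and each $Y_t$ is finite, which includes fine markets with shrinking ticks. In that case strategy spaces are compact and payoffs are continuous in the product topology, so a limit point of equilibria of the finite truncations is an equilibrium [8]. We make no general existence claim for other markets.

## 4 AGGREGATION

We first show that every equilibrium of a fine market ends at a consensus within a particular family of beliefs. We then describe the consensuses in that family.

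### 4.1 Limit Beliefs

Let $W\subseteq\mathbb R^\Omega$ be the span of the indicator functions of all signals. It contains the constants, and its members are constant on join cells. For $R\subseteq\Omega$, let $W_R$ consist of their restrictions to $R$.

**Definition 1** (Reachability). *A distribution is* reachable *from $P_0$ if it is a limit of distributions of the form $P_0e^w$ with $w\in W$.*

If $Q$ is reachable, then $Q/P_0$ is constant on join cells, so the support $R$ of $Q$ is a union of join cells. Since $W_R$ is closed, we also have $\log(Q/P_0)|_R\in W_R$. We say that $Q$ is *revealing* if $R$ is a single join cell. In that case $Q=P_0(\cdot\mid R)$.

**Definition 2** (Consensus). *A distribution $Q$ with mean $v=\mathrm E_Q[\mathbf X]$ is a* consensus *if $\mathrm E_Q[\mathbf X\mid A]=v$ for every signal $A$ with $Q(A)>0$. Equivalently,*
$$\mathrm E_Q[w\,(\mathbf X-v)]=0\quad\text{for all }w\in W.\tag{1}$$

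Let $P_t$ be the conditional law of $\omega^*$ given the first $t$ public actions. By martingale convergence, $P_t$ converges almost surely to $P_\infty$, the law of $\omega^*$ given the whole history. Almost surely $P_\infty(\omega^*)>0$.

**Lemma 1.** *Under any strategy profile, $P_\infty$ is almost surely reachable.*

*Proof.* Given the history, the law of the next action depends on the state only through the mover's signal. By Bayes' rule and induction, $P_t(\omega)=P_0(\omega)\prod_i\lambda_i(\Pi_i(\omega))$ for some nonnegative functions $\lambda_i$. Adding a vanishing constant to each $\lambda_i$ and normalizing shows that $P_t$ is reachable. The reachable set is closed. $\square$

This product form is familiar from the study of long conversations [2].

Let $Y$ be the closure of $\bigcup_tY_t$. The best expected score available to trader $i$ at public belief $Q$ is
$$M_i(Q)=\sum_{A\in\Pi_i}\max_{y\in Y}\sum_{\omega\in A}Q(\omega)\,s(y,\mathbf X(\omega)).$$
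Put $\Phi_t=\mathrm E[s(y_t,\mathbf X)]$ and $G_\infty=\mathrm E[G(P_\infty)]$. Let $\Psi_t=(1-\beta)\sum_{j\ge0}\beta^j\Phi_{t+j}$ if $\beta<1$. If $\beta=1$, let $\Psi_t=\lim_u\Phi_u$, which exists in equilibrium because the payments telescope. Note that
$$G_\infty-\Phi_t=\mathrm E\big[G(P_\infty)-S(y_t,P_\infty)\big]\ge0.\tag{2}$$

**Lemma 2.** *In every equilibrium,*
$$\max_i\mathrm E[M_i(P_\infty)]\le G_\infty\qquad\text{and}\qquad\liminf_t\Psi_t\ge\min_i\mathrm E[M_i(P_\infty)].$$
*If the market is fine, then $P_\infty$ is almost surely a consensus, and $y_t\to\mathrm E_{P_\infty}[\mathbf X]$ in probability.*

*Proof.* The traders' total expected payment from time $t$ on is
$$\sum_{u\ge t}\beta^u(\Phi_u-\Phi_{u-1})=\beta^t(\Psi_t-\Phi_{t-1}).$$
Each trader's share is nonnegative, since she could repeat the standing price from time $t$ on. Define $M_i^t$ like $M_i$, with $Y_t$ in place of $Y$. The mover $i$ at time $t$ could make her myopically best report and then stop trading, so her share is at least $\beta^t(\mathrm E[M_i^t(P_{t-1})]-\Phi_{t-1})$. Together with (2), this gives
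$$\mathrm E[M_i^t(P_{t-1})]\le\Psi_t\le G_\infty .$$
The continuous functions $M_i^t$ converge uniformly to $M_i$. Letting $t\to\infty$ along each trader's turns proves both inequalities.

In a fine market, strict properness gives $M_i(Q)\ge G(Q)$, with equality for all $i$ exactly when $Q$ is a consensus. So $P_\infty$ is almost surely a consensus, and $\Psi_t\to G_\infty$. It follows that $\Phi_t\to G_\infty$; for $\beta<1$, use $(1-\beta)(G_\infty-\Phi_t)\le G_\infty-\Psi_t$. By compactness, $G(Q)-S(y,Q)$ is bounded away from zero whenever $\|y-\mathrm E_Q[\mathbf X]\|$ is. Now (2) gives the convergence of prices. $\square$

### 4.2 Partial Aggregation

The following is our main result. It places no condition on the securities or on the signal structure.

**Theorem 1** (Partial Aggregation). *Fix a menu $\mathbf X$. For generic priors, and for every signal structure with at most $k$ distinct partitions, every reachable consensus $Q$ satisfies at least one of the following. Here $R$ is the support of $Q$ and $v=\mathrm E_Q[\mathbf X]$.*

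1. *(Revelation) $Q$ is revealing.*
2. *(Line) The profiles of $R$ lie on a line, and at least two states of $R$ have profiles strictly on each side of $v$.*
3. *(List) $\mathbf X$ takes at most $k$ values on $R$, and each is taken at two or more states. Moreover, $\mathbf X$ is constant on each join cell in $R$, and under $Q$ it is independent of each individual trader's signal.*

*In particular, for generic priors, $P_\infty$ almost surely satisfies one of these in every equilibrium of every fine market.*

The idea is that a consensus which survives every perturbation of the prior cannot impose more independent equations than the traders have free parameters. A single security already uses up all of those parameters. Any further security must then be redundant in a strong algebraic sense, and this forces the List alternative.

We use three standard facts about semialgebraic sets [6]. They are closed under projection. One with empty interior has a closure of measure zero. A semialgebraic correspondence with nonempty values on an open set has a semialgebraic selection, which is $C^1$ on a nonempty open subset.

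*Proof.* The last sentence follows from the rest by Lemmas 1 and 2. There are finitely many sets of partitions of $\Omega$ and finitely many supports. We may therefore fix the signal structure and a set $R$ that is a union of at least two join cells.

Let $B$ be the set of $p\in(0,\infty)^\Omega$ for which there is a consensus $Q$ with support $R$ that satisfies neither Line nor List and has the form
$$Q(\omega)=p(\omega)\prod_i\lambda_i(\Pi_i(\omega))\quad(\omega\in R),\qquad\lambda_i>0 .$$
The set $B$ is semialgebraic and invariant under positive scaling. It contains every prior for which the theorem fails with support $R$. So it suffices to show that $B$ has empty interior.

Suppose not. Then we can choose such a $Q$ as a $C^1$ function of $z=\log p$ on a nonempty open set. For $h\in\mathbb R^R$, let $\partial_h$ denote differentiation with respect to $z$ in direction $h$, and put $D_h=\partial_h\log Q\in\mathbb R^R$. Since $\log Q-z|_R\in W_R$, we have
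$$D_h-h\in W_R.\tag{3}$$
Also $\partial_h\mathrm E_Q[f]=\mathrm E_Q[D_hf]$ for every fixed $f$, and in particular $\mathrm E_Q[D_h]=0$.

*Step 1: the consensus price can be put in general position.* By (1) and (3),
$$\partial_hv=\mathrm E_Q[D_h(\mathbf X-v)]=\mathrm E_Q[h(\mathbf X-v)].$$
As $h$ varies, these vectors span all directions of the affine hull $H$ of $\mathbf X(R)$. Hence the values of $v$ cover a relatively open subset of $H$.

Since $R$ is not a join cell, some trader has two signals that meet $R$. If $\dim H=0$, then List holds, a contradiction. If $\dim H=1$, choose $z$ so that $v\notin\mathbf X(R)$. Each of those two signals has conditional mean $v$, so each contains states of $R$ on both sides of $v$. Then Line holds, again a contradiction.

So $\dim H\ge2$, and we can fix $z$ such that $v$ lies on no line through two distinct points of $\mathbf X(R)$. The rest of the proof takes place at this $z$.

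*Step 2: a dimension bound.* Give $\mathbb R^R$ the inner product $\mathrm E_Q[fg]$, and define
$$W_0=\{w\in W_R:\mathrm E_Q[w]=0\},\qquad V=\operatorname{span}\{x_j-v_j:1\le j\le m\},$$
$$U=\operatorname{span}\{wg:w\in W_0,\ g\in V\}.$$
Identity (1) holds for all nearby $z$. Differentiating it with $w$ fixed gives
$$\mathrm E_Q[D_h\,w\,(\mathbf X-v)]=\mathrm E_Q[w]\,\partial_hv .$$
The right side vanishes for $w\in W_0$, so $U$ is orthogonal to every $D_h$. By (1), $U$ is also orthogonal to the constants.

Now suppose $u\in U$ is orthogonal to $W_0$. Then it is orthogonal to all of $W_R$. By (3) it is orthogonal to every $h\in\mathbb R^R$, so $u=0$. Orthogonal projection from $U$ to $W_0$ is therefore injective, and
$$\dim U\le\dim W_0.\tag{4}$$

*Step 3: $W_0$ splits according to profile.* Since $v\notin\mathbf X(R)$, some $f\in V$ vanishes nowhere on $R$. The subspace $fW_0\subseteq U$ has the same dimension as $W_0$, so (4) forces $U=fW_0$. Consequently
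$$(g/f)\,W_0\subseteq W_0\quad\text{for every }g\in V,$$
and the same holds for products of such ratios.

Let $C$ be a level set of $\mathbf X$ in $R$. For any other level set $C'$, the vectors $\mathbf X(C)-v$ and $\mathbf X(C')-v$ are linearly independent, by the choice of $v$. So some $g\in V$ vanishes on $C'$ but not on $C$. The product of the corresponding ratios $g/f$ over all $C'\ne C$ is a nonzero multiple of $\mathbf 1_C$. Thus $\mathbf 1_CW_0\subseteq W_0$ for every $C$, and
$$W_0=\bigoplus_C\mathbf 1_CW_0.\tag{5}$$

*Step 4: counting.* For each signal $A$, the function $\mathbf 1_C(\mathbf 1_A-Q(A))$ lies in $W_0$ and so has mean zero. This says that $Q(A\cap C)=Q(A)Q(C)$, so each trader's signal is independent of $\mathbf X$. In particular, every signal that meets $R$ meets every level set, and each level set has at least two states.

Choose $A$ with $0<Q(A)<1$ and let $w=\mathbf 1_A-Q(A)$. Both $w$ and $\mathbf 1_Cw$ lie in $W_R$, so both are constant on join cells. Since $w$ vanishes nowhere, $\mathbf 1_C$ is constant on the join cells in $R$, and hence so is $\mathbf X$.

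Finally, let $r\ge2$ be the largest number of signals of a single trader that meet $R$. Each distinct partition contributes at most $r-1$ dimensions to $W_0$, so $\dim W_0\le k(r-1)$. For a trader attaining $r$, all $r$ signals meet $C$. Multiplication by $\mathbf 1_C$ is therefore injective on the mean-zero functions of her signal, and $\dim\mathbf 1_CW_0\ge r-1$. By (5) there are at most $k$ level sets. So List holds, which is the final contradiction. $\square$

### 4.3 Natural Markets

Say that *all signals are revealed* if $P_\infty=P_0(\cdot\mid\Pi(\omega^*))$. In a fine market, Lemma 2 shows that every price then converges to its expectation given the pooled signals.

**Corollary 1** (Full Revelation). *Suppose that either*

*(a) $\mathbf X$ consists of event securities and distinct states have distinct profiles, or*

*(b) every join cell contains three states whose profiles are not collinear.*

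*Then for generic priors, in every equilibrium of every fine market, all signals are almost surely revealed.*

*Proof.* A line contains at most two points of $\{0,1\}^m$. So for event securities, both Line and List require two states with the same profile, which (a) excludes. Under (b), the support contains a whole join cell, on which $\mathbf X$ is neither collinear nor constant. $\square$

Case (a) covers pairwise bets on a ranking, state-by-state bets on an electoral map, and bets on which teams reach each round of a bracket. In each, the states are the outcomes and the signals are arbitrary partitions of them.

Case (b) covers noisy signals that the securities do not mention. Suppose a state consists of the winner of a three-way race together with each trader's observations, and every combination is possible. Then the ordinary market on the winner reveals every observation, however many traders there are. No independence among the observations is required.

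For arbitrary event securities we get a bound on what can be lost.

**Corollary 2** (Short Lists). *Let $\mathbf X$ be any menu of event securities. For generic priors, in every equilibrium of every fine market, almost surely either all signals are revealed or $P_\infty$ leaves at most $k$ profiles possible.*

*Proof.* The Line alternative leaves two profiles, and $k\ge2$. $\square$

Thus, given the public history, the pooled signals carry at most $\log_2k$ bits of information about $\mathbf X$, regardless of the number of securities or signals. In a winner-take-all market with a generic prior, the corollary also provides a test that uses prices alone: if more than $k$ candidates have positive limit prices, then all the limit prices are correct.

### 4.4 Tightness

Theorem 1 uses incentives only through the consensus condition. The next result shows that, for our class of markets, incentives exclude no consensus of product form. As in implementation with non-exclusive information [15], traders who share a signal police one another.

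**Proposition 1.** *Let $Q$ be a consensus of the form $Q(\omega)\propto P_0(\omega)\prod_i\lambda_i(\Pi_i(\omega))$ with $\lambda_i\ge0$. Replace each trader by $N+3$ copies with the same partition. For any scoring rule and any $\beta\in(0,1]$, there is a fine market with comments that has an equilibrium in which $P_\infty=Q$ with positive probability.*

*Proof.* Scale each $\lambda_i$ to take values in $[0,1]$. Order the traders in $N+3$ blocks, each a copy of $1,\dots,n$. Let $Y_t=\{y_0\}$ during the first cycle and $Y_t=\mathcal K$ afterwards. The strategies are as follows.

- In the first cycle, only the comments of the last block are heeded. Its copy of trader $i$, holding signal $A$, says "yes" with probability $\lambda_i(A)$ and "no" otherwise. Any other comment is read as "no."
- From the second cycle on, each trader posts her current conditional expectation of $\mathbf X$ with a blank comment. At histories that are impossible given her signal, she repeats the standing price.
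- From the second cycle on, a trader instead repeats the price and says "alarm" if her copy $n$ turns earlier took a heeded action that these strategies exclude for their common signal.
- The first alarm from the second cycle on overrides these rules. The next $n$ traders repeat the price and announce their signals. All later traders post the $P_0$-expectation of $\mathbf X$ given the announced signals, or repeat the price if the announcements are inconsistent.

Along the path of play, a report in the second cycle either shrinks the support of the public belief or is the same for all of the mover's possible signals. The support can shrink at most $N-1$ times, so it is unchanged throughout one of the first $N$ blocks. The belief is then a consensus, and the price never moves again. Hence traders in the last block earn zero after either comment, and are willing to randomize.

Consider a trader's first action that is excluded for her signal. An alarm sounds within $n$ turns. Within $2n+1$ turns, and so before she moves again, the price is $\mathrm E_{P_0}[\mathbf X\mid\Pi(\omega^*)]$. She faces this price at all her later turns, where her expected payments are therefore nonpositive. Complying would give her the largest possible expected payment now and nonnegative expected payments later. So the profile is an equilibrium.

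With positive probability the whole last block says "yes." The public belief is then $Q$, and no later report changes it. $\square$

**Example 2.** *Let the states be pairs $(c,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$, with one event security for each candidate $c$. Trader $i\le k$ sees the bit $a_i=\sigma L_{ci}$, where $L_{ci}=1$ for $i\le c$ and $L_{ci}=-1$ otherwise. Together the bits identify the state.*

*Any prior can be written as $P_0(c,\sigma)=p_ce^{\sigma\theta_c}$. The matrix $L$ is invertible, so $\theta=Lu$ for some $u$, and $\sigma\theta_c=\sum_iu_ia_i$. The factors $\lambda_i=e^{-u_ia_i}$ give $Q(c,\sigma)\propto p_c$. Under $Q$ each bit is independent of $c$, so $Q$ is a consensus. By Proposition 1, for every prior, a market with comments and duplicated traders has an equilibrium that with positive probability leaves all $k$ candidates possible.*

So the list length in Theorem 1 and Corollary 2 cannot be reduced.

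## 5 SECURITY DESIGN

We now turn to a designer who cares about particular events and knows neither the signal structure nor the prior. She offers the security $\mathbf 1_E$ for each event of interest and reads its price as her forecast. The question is what else she must offer.

### 5.1 Generically Informative Securities

**Definition 3** (Generic Informativeness). *A menu containing $\mathbf 1_E$ is* generically informative *on $E$ if, for every signal structure and for generic priors, the price of $\mathbf 1_E$ converges in probability to $P_0(E\mid\Pi(\omega^*))$ in every equilibrium of every fine market, with or without comments.*

**Theorem 2** (Characterization). *Let $\emptyset\ne E\ne\Omega$. A menu $\mathbf X$ containing $\mathbf 1_E$ is generically informative on $E$ if and only if $\mathbf X$ is injective on $E$ or injective on $\bar E$.*

*Proof.* Suppose $\mathbf X$ is injective on $E$ or on $\bar E$, and apply Theorem 1 to $Q=P_\infty$. The limit price is $Q(E)$. It is correct if $Q$ is revealing. It is also correct if $\mathbf 1_E$ is constant on the support $R$, because $\Pi(\omega^*)\subseteq R$.

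Otherwise $R$ meets both $E$ and $\bar E$, and Line or List holds. Under List, every profile on $R$ is shared by two states. Under Line, the coordinate $\mathbf 1_E$ is not constant on the line, so it determines the point on the line. There are then exactly two profiles, one on each side of $v$, and again each is shared by two states. In both cases $\mathbf X$ is injective on neither $E$ nor $\bar E$, a contradiction.

Conversely, suppose distinct states $\omega_1,\omega_4\in E$ share a profile, as do distinct states $\omega_2,\omega_3\in\bar E$. Give one trader the signals $\{\omega_1,\omega_2\}$ and $\{\omega_3,\omega_4\}$, and another the signals $\{\omega_1,\omega_3\}$ and $\{\omega_2,\omega_4\}$. All other states are singletons for both. Take any prior, write $p_j=P_0(\omega_j)$, and let
$$a=\sqrt{\frac{p_3p_4}{p_1p_2}},\qquad b=\sqrt{\frac{p_2p_4}{p_1p_3}}.$$
Weight the first trader's two signals by $a$ and $1$, the second trader's by $b$ and $1$, and all singletons by $0$. The resulting distribution $Q\propto(abp_1,ap_2,bp_3,p_4)$ has $Q(\omega_1)=Q(\omega_4)$ and $Q(\omega_2)=Q(\omega_3)$. So $Q$ is a consensus with $0<Q(E)<1$, although the pooled signals identify the state.

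Proposition 1 gives an equilibrium that misprices $E$ with positive probability. The duplicated signal structure does not depend on the prior, so the menu is not generically informative. $\square$

**Corollary 3.** *Let $x$ be any security with distinct payoffs in distinct states. For any collection of events, their event securities together with $x$ are generically informative on each of them. For $\emptyset\ne E\ne\Omega$, the smallest menu of event securities that contains $\mathbf 1_E$ and is generically informative on $E$ has exactly $1+\lceil\log_2\min(|E|,|\bar E|)\rceil$ members.*

*Proof.* The first menu is injective on $\Omega$. For the second claim, $\mathbf 1_E$ is constant on $E$ and on $\bar E$, and telling $M$ states apart takes exactly $\lceil\log_2M\rceil$ event securities. $\square$

The side bet $x$ can be as simple as the index of the state.

### 5.2 Arbitrary Priors and Finite Precision

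Two concerns remain. A prior of interest, such as the uniform one, may be exceptional. Also, the price differences that carry information could be too small to post. Randomizing the menu addresses both. For $0<\varepsilon\le1/2$, define
$$\ell=\lceil\log_2N\rceil,\qquad\gamma=\frac{\varepsilon}{N}\,(8N^6)^{-\ell},\qquad m_0=\Big\lceil8\log_2\frac{2N^2}{\gamma}+4\log_2\frac N\varepsilon\Big\rceil .$$
Both $\log(1/\gamma)$ and $m_0$ are $O(\log^2N+\log(1/\varepsilon))$.

**Theorem 3** (Random Side Bets). *Fix any prior and signal structure, and draw $m_0$ independent, uniformly random subsets of $\Omega$. With probability at least $1-\varepsilon$ the following holds.*

*Take any menu of $m$ event securities that includes those of the random subsets. Use the Brier rule, and let $Y_t=\{0,\kappa,2\kappa,\dots,1\}^m$ for all $t\ge1$, where $1/\kappa$ is an integer and $\kappa^2\le\varepsilon\gamma^2/(nm)$. Then in every equilibrium, the price $y^E_t$ of every event $E$ on the menu satisfies*
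$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm E\Big[\big(y_t^E-P_0(E\mid\Pi(\omega^*))\big)^2\Big]\le3\varepsilon .$$

Prices thus need only $O(\log^2N+\log(nm/\varepsilon))$ digits, and for $\beta<1$ these markets have equilibria. The proof rests on the following lemma.

**Lemma 3.** *With probability at least $1-\varepsilon$, for every reachable $Q$ that gives each join cell probability less than $1-\varepsilon$, there are a signal $A$ and a random security $x$ with*
$$\big|\mathrm E_Q[\mathbf 1_A(x-\mathrm E_Q[x])]\big|\ge\gamma .$$

*Proof.* By continuity it suffices to treat $Q=P_0e^w$ with $w\in W$. We round each such $Q$ at a suitable scale, count the possible roundings, and take a union bound.

*Choosing a scale.* Let $\phi(\omega)$ be the $0/1$ vector, indexed by pairs $(i,A)$ with $A\in\Pi_i$, that records whether $\omega\in A$. For $0\le j\le\ell$, put $\tau_j=(\varepsilon/N)(8N^6)^{-j}$ and let $r_j$ be the rank of $\{\phi(\omega):Q(\omega)\ge\tau_j\}$.

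The states with $Q(\omega)\ge\tau_0$ have total probability more than $1-\varepsilon$, so they meet two join cells. Thus $r_0\ge2$. Since $r_\ell\le N$, some $j<\ell$ has $r_{j+1}\le2r_j$. Write $r=r_j$, $\tau=\tau_j$ and $\rho=\tau_{j+1}\ge\gamma$. Let $q=\rho\lfloor Q/\rho\rfloor$. As $\tau/\rho$ is an integer, $q(\omega)\ge\tau$ exactly when $Q(\omega)\ge\tau$.

*Counting roundings.* Fix $j$ and $r$. Let $F$ be the set of states $\omega$ for which $\phi(\omega)$ lies in the span of $\{\phi(\omega'):Q(\omega')\ge\rho\}$. This span is generated by at most $2r$ states, so there are at most $N^{2r}$ choices of $F$. We have $q=0$ off $F$, and $\dim W_F\le2r$.

On $F$, the vector $q$ is determined by which of the inequalities
$$w(\omega)\ge\log\big(a\rho/P_0(\omega)\big),\qquad\omega\in F,\quad a=1,\dots,\lfloor1/\rho\rfloor,$$
hold. Any $M$ closed half-spaces in dimension $d$ give at most $\sum_{i\le d}\binom Mi\le(M+1)^d$ membership patterns. Here $M\le N/\gamma$, so at most $(2N^2/\gamma)^{2r}$ vectors $q$ occur. This collection does not depend on the random securities.

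*One rounding.* Fix $q$. Choose $r$ states with $q\ge\tau$ whose vectors $\phi$ are independent, and $r$ coordinates on which they remain independent. Let $\psi(\omega)\in\{0,1\}^r$ be the restriction of $\phi(\omega)$ to these coordinates, and let $\psi_1,\dots,\psi_r$ be the vectors of the chosen states. Put
$$b=\sum_\omega q(\omega)\psi(\omega)\ne0,\qquad Z(x)=\sum_\omega q(\omega)x(\omega)\psi(\omega).$$
Suppose some $Q$ with rounding $q$ violates the conclusion. Then for each random security $x$, every coordinate of $Z(x)-\mathrm E_Q[x]\,b$ has absolute value at most $\gamma+N\rho$. Hence
$$\operatorname{dist}(Z(x),\mathbb Rb)\le2N^2\rho.\tag{6}$$
We bound the probability of (6) by a quantitative form of an argument of Odlyzko [13].

Write $b/\|b\|=\sum_ic_i\psi_i$. Since $\|\psi_i\|\le\sqrt r$, some $|c_i|$ is at least $r^{-3/2}$, say for $i=r$. For $i<r$, let $\delta_i$ be the distance from $\psi_i$ to $\operatorname{span}(b,\psi_1,\dots,\psi_{i-1})$. Then $\delta_i\le\sqrt r$, and
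$$\prod_{i<r}\delta_i=|c_r|\,|\det(\psi_1,\dots,\psi_r)|\ge r^{-3/2}.$$
If more than half of the $\delta_i$ were below $r^{-4}$, the product would be less than $r^{-7(r-1)/4}<r^{-3/2}$. So at least $(r-1)/2\ge r/4$ indices have $\delta_i\ge N^{-4}$. Call the corresponding states *good*.

Condition on the values of $x$ at all other states. Let $x'$ and $x''$ be two different completions, and consider the last good index at which they differ. It shows that $Z(x')-Z(x'')$ is at distance at least $\tau N^{-4}=8N^2\rho$ from $\mathbb Rb$. So at most one completion satisfies (6), and (6) has probability at most $2^{-r/4}$. It holds for all $m_0$ securities with probability at most $2^{-m_0r/4}$.

*The union bound.* By the choice of $m_0$, the total failure probability is at most
$$\ell\sum_{r\ge2}\Big((2N^2/\gamma)^2\,2^{-m_0/4}\Big)^r\le\ell\sum_{r\ge2}(\varepsilon/N)^r\le\varepsilon.\qquad\square$$

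*Proof of Theorem 3.* Assume the conclusion of Lemma 3. Let
$$g_i(Q)=\sum_{A\in\Pi_i:\,Q(A)>0}Q(A)\,\big\|\mathrm E_Q[\mathbf X\mid A]-\mathrm E_Q[\mathbf X]\big\|^2 .$$
Under the Brier rule, rounding a conditional mean to the grid costs at most $m\kappa^2$. So $M_i\ge G+g_i-m\kappa^2$, and Lemma 2 gives
$$\mathrm E[g_i(P_\infty)]\le m\kappa^2\quad\text{for all }i,\qquad\liminf_t\Psi_t\ge G_\infty-m\kappa^2.\tag{7}$$

If $P_\infty$ gives every join cell probability less than $1-\varepsilon$, then Lemmas 1 and 3 give $g_i(P_\infty)\ge\gamma^2$ for some $i$. By (7) and Markov's inequality, this has probability at most $nm\kappa^2/\gamma^2\le\varepsilon$. The function $e(\omega)=P_0(E\mid\Pi(\omega))$ takes values in $[0,1]$ and is constant on join cells. Therefore $\mathrm E[\operatorname{Var}_{P_\infty}(e)]\le2\varepsilon$.

Since $P_\infty/P_0$ is constant on join cells, $\mathrm E_{P_\infty}[e]=P_\infty(E)$. Under the Brier rule, (2) reads $G_\infty-\Phi_t=\mathrm E\|y_t-\mathrm E_{P_\infty}[\mathbf X]\|^2$. Hence
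$$\mathrm E\big[(y_t^E-e(\omega^*))^2\big]=\mathrm E\big[(y^E_t-P_\infty(E))^2\big]+\mathrm E[\operatorname{Var}_{P_\infty}(e)]\le G_\infty-\Phi_t+2\varepsilon .$$
The sequence $\Phi_t$ is bounded, so the averages of $\Phi_t$ and $\Psi_t$ over $t\le T$ differ by $o(1)$. By (7), the long-run average of $G_\infty-\Phi_t$ is at most $m\kappa^2\le\varepsilon$. $\square$

## 6 CONCLUSION

Separability asks that no belief at all support a false consensus, and guaranteeing it for an unknown signal structure can take a number of securities proportional to the number of states. But a market visits only the beliefs that its traders can reach from their prior. For almost every prior, a reachable false consensus confines the payoffs to a line or to a short list. In markets with fine prices this makes many natural menus fully revealing, and it makes one side bet enough to price any traded event. The designer need know nothing about who holds which information.

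Our guarantees concern the long run, and we give no bound on how long aggregation takes. The genericity in Theorem 1 refers to the full simplex of priors, so it says nothing about a given lower-dimensional family, such as product priors. Theorem 3 covers those priors, but its random events have no short description. It remains open whether succinct securities can give the same guarantee, and whether lists of length $k$ occur in markets without comments.
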